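\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tp}{^{\top}}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\diff}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Weight decay and model merging in deep linear networks:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Kuzborskij and Abbasi-Yadkori on adding the weights of two deep linear networks trained by gradient flow with weight decay on nearly orthogonal tasks. Under the hypotheses of that theorem each layer has rank one and its hidden directions never move. This reduces the analysis to two scalar linear differential equations with constant coefficients, and gives a self-contained proof of about a page.

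The same reduction shows that the inequality as originally stated is false at every depth $K \geq 2$, so what we prove is a corrected inequality under the same hypotheses. With weight decay $\lambda$, the initialization is forgotten at rate $e^{-\lambda t}$ rather than $e^{-\lambda K t}$. There is also an extra term, which vanishes when the two networks have orthogonal hidden directions. A single example shows that both changes are necessary, and matches all three terms of our bound up to constants depending on $\lambda$ and $K$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

One of the cheapest ways to combine two trained neural networks is to add their weights. For linear predictors it is clear why this can work. Gradients lie in the span of the training inputs and weight decay erases everything else, so each model eventually ignores the inputs of an orthogonal task. With several layers the picture is less clear, because the prediction is no longer additive in the parameters.

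\citet{kay} studied this question for linear networks of depth $K$. Let $\theta(t)$ and $\theta'(t)$ be trained on two tasks by gradient flow (GF), with logistic loss, weight decay $\lambda$, and balanced initialization. Let $x$ have inner product at most $\ve$, in absolute value, with every training input of the second task. Their main theorem (Theorem~1 there)\footnote{Statements and numbering refer to the arXiv text of that paper. We read $f_{\theta(0)}$ in \eqref{eq:claim} as a misprint for $f_{\theta'(0)}$, which is what its introduction uses. In our counterexample these two functions coincide.} asserts that
\begin{equation}
\label{eq:claim}
|f_{\theta(t)+\theta'(t)}(x) - f_{\theta(t)}(x)| \leq |f_{\theta(0)}(x)| \, \bar A_1 \, e^{-\lambda K t} + \bar A_2 \, \ve~,
\end{equation}
with constants determined by the initialization, $\lambda$, and $K$. It is deduced from a bound of the same form on the prediction of a single network (their Theorem~2).

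Their argument, which is the only one we know of, follows the product of the weight matrices. It starts from the end-to-end dynamics theorem of \citet{arora} and solves a differential equation whose coefficient depends on the trajectory. It then needs a dissipation lemma to control that coefficient, and further estimates for integrals of $e^{-at+b\sqrt{t}}$. Here we show that all of this can be avoided by following the first layer instead. Earlier uses of the ingredients are discussed in \Cref{sec:related}.

\subsection{Our contributions}

\paragraph{A short proof of the merging bound.}
In \Cref{sec:rank-one} we describe a balanced network by a scalar $s(t)$, a vector $v(t)$, and hidden unit vectors $u_1,\ldots,u_{K-1}$ that stay fixed during training. One equation bounds $s(t)$ and another tracks $\ip{v(t),x}$. In \Cref{sec:merging} we conclude that, at every depth, width, and time,
\begin{equation}
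\label{eq:ours}
|f_{\theta(t)+\theta'(t)}(x) - f_{\theta(t)}(x)| \leq |f_{\theta'(0)}(x)| \, A_1' \, e^{-\lambda t} + A_2' \, \ve + A_3 \|x\| \, \Delta~,
\end{equation}
where $\Delta = \prod_{k<K} (1 + |\ip{u_k,u_k'}|) - 1$ is determined by the initialization. Beyond calculus and linear algebra, the proof uses only existence and uniqueness for smooth differential equations. At fixed depth our constants are polynomial in $1/\lambda$, whereas $\bar A_1$ and $\bar A_2$ are exponential.

\paragraph{The original statement needs both corrections.}
We do not prove \eqref{eq:claim} as written, because it is false. \Cref{prop:lower} gives two orthogonal tasks, with one training point each, for which the gap is at least
\[
\tfrac14 \big( e^{-\lambda t} + \ve + \Delta \big)~.
\]
Thus the rate in \eqref{eq:ours} cannot be improved and its last term cannot be dropped. For a single network we also find the exact coefficient of the initial prediction. This recovers the rate $e^{-\lambda K t}$ in the cases where it is valid, and shows that in those cases the network collapses to zero (\Cref{rem:rate}).

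\section{Definitions and preliminaries}
\label{sec:def}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $[K] = \{1,\ldots,K\}$, and $a \vee b = \max(a,b)$.

\paragraph{Neural networks.}
A linear network of depth $K \geq 2$ with parameters $\theta = (W_1,\ldots,W_K)$ computes
\[
f_\theta(x) = W_K \cdots W_1 x~, \qquad W_1 \in \R^{m \times d}, \quad W_2,\ldots,W_{K-1} \in \R^{m \times m}, \quad W_K \in \R^{1 \times m}~.
\]
Parameters are added layer by layer. The initialization is \emph{balanced} if
\begin{equation}
\label{eq:balanced}
W_{k+1}(0)\tp W_{k+1}(0) = W_k(0) W_k(0)\tp \qquad (k \in [K-1])~.
\end{equation}

\paragraph{Training.}
Given examples $(x_i,y_i)_{i=1}^n$ in $\R^d \times \{\pm 1\}$, the loss $\ell(z) = \ln(1+e^{-z})$, and $\lambda > 0$, GF is the solution of $\dot\theta = -\nabla L_\lambda(\theta)$, where
\[
L_\lambda(\theta) = \frac1n \sum_{i=1}^n \ell(z_i) + \frac{\lambda}{2} \sum_{k=1}^K \|W_k\|_F^2~, \qquad z_i = y_i f_\theta(x_i)~.
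\]
The objective is smooth, has bounded sublevel sets, and does not increase along GF. Hence the solution is unique and exists for all $t \geq 0$. By the chain rule, with empty products read as identities,
\begin{equation}
\label{eq:gf}
\dot W_k = -\lambda W_k + (W_K \cdots W_{k+1})\tp (W_{k-1} \cdots W_1 g)\tp~, \qquad g = \frac1n \sum_{i=1}^n \frac{y_i x_i}{1+e^{z_i}}~.
\end{equation}
We need two properties of $g$, both immediate from its definition:
\begin{equation}
\label{eq:g}
f_\theta(g) = \frac1n \sum_{i=1}^n \frac{z_i}{1+e^{z_i}} \leq 1~, \qquad |\ip{g,x}| \leq \max_i |\ip{x_i,x}|~.
\end{equation}

Primes mark quantities that belong to the second network, which is trained on $(x_i',y_i')_{i=1}^n$. We take both initializations to be non-zero. This loses nothing, because the origin is an equilibrium. If $\theta'(0)=0$ the merging gap is zero, and if $\theta(0)=0$ it equals $|f_{\theta'(t)}(x)|$, which \Cref{thm:single} bounds.

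\section{Gradient flow and rank-one structure}
\label{sec:rank-one}

Since the last layer is a single row, balancedness forces every layer to have rank one. The next lemma, proved in \Cref{proof:rank-one}, says that training preserves this structure and keeps the layers bounded.

\begin{lemma}[Rank-one trajectories]
\label{lem:rank-one}
Assume \eqref{eq:balanced} and put $u_K = 1$. There are unit vectors $u_1,\ldots,u_{K-1} \in \R^m$, depending only on $\theta(0)$, and functions $s(t) \in \R$, $v(t) \in \R^d$, such that for all $t \geq 0$,
\begin{equation}
\label{eq:form}
W_1 = u_1 v\tp~, \qquad W_k = s \, u_k u_{k-1}\tp \quad (2 \leq k \leq K)~.
\end{equation}
Moreover,
\[
f_\theta(x) = s^{K-1} \ip{v,x}~, \qquad \dot v = -\lambda v + s^{K-1} g~, \qquad 0 < s = \|v\| \leq R := s(0) \vee \lambda^{-1/2}~.
\]
\end{lemma}

In other words, $v$ is trained like a linear predictor, and depth enters only through the bounded factor $s^{K-1}$.

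\section{Merging deep linear networks}
\label{sec:merging}

To see the idea, consider first a linear predictor $w$, for which GF reads $\dot w = -\lambda w + g$. If $|\ip{x_i,x}| \leq \ve$ for all $i$, then the derivative of $e^{\lambda t}\ip{w(t),x}$ is at most $\ve e^{\lambda t}$ in absolute value, and so
\[
\big| \ip{w(t),x} - e^{-\lambda t} \ip{w(0),x} \big| \leq \ve \, \frac{1-e^{-\lambda t}}{\lambda}~.
\]
This settles the case $K=1$. By \Cref{lem:rank-one}, the same computation applies at any depth. All proofs for this section are in \Cref{proof:merging}.

\paragraph{One network on the other task.}
The following is the corrected form of Theorem~2 of \citet{kay}.

\begin{theorem}
\label{thm:single}
Assume \eqref{eq:balanced}, and let $\max_i |\ip{x_i,x}| \leq \ve$. Then for all $t \geq 0$,
\begin{equation}
\label{eq:exact}
\left| f_{\theta(t)}(x) - \Big( \frac{s(t)}{s(0)} \Big)^{K-1} e^{-\lambda t} f_{\theta(0)}(x) \right| \leq A_2 \, \ve~,
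\end{equation}
and consequently $|f_{\theta(t)}(x)| \leq |f_{\theta(0)}(x)| \, A_1 \, e^{-\lambda t} + A_2 \, \ve$, where
\[
A_1 = \Big( \frac{R}{s(0)} \Big)^{K-1}~, \qquad A_2 = R^{2K-2} \, \frac{1-e^{-\lambda t}}{\lambda} \leq \frac{R^{2K-2}}{\lambda}~.
\]
\end{theorem}

\begin{remark}[When the rate $e^{-\lambda K t}$ holds]
\label{rem:rate}
At $\ve=0$, \eqref{eq:exact} is an identity. Suppose that some $x$ orthogonal to the training inputs has $f_{\theta(0)}(x) \neq 0$. For this $x$, the bound $|f_{\theta(t)}(x)| \leq |f_{\theta(0)}(x)| \bar A_1 e^{-\lambda K t}$ is equivalent to
\[
s(t) \leq \bar A_1^{1/(K-1)} s(0) \, e^{-\lambda t}~.
\]
Whenever this condition holds, \eqref{eq:exact} gives the rate $e^{-\lambda K t}$ with the same $\bar A_1$ for all inputs and all $\ve$. But it can hold for all $t$ only if every weight tends to zero.
\end{remark}

\paragraph{The sum of two networks.}
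If merging means adding the two end-to-end predictors, the gap is $|f_{\theta'(t)}(x)|$ and \Cref{thm:single} already bounds it. Adding weight matrices also creates products that mix layers of the two networks. These are controlled by the \emph{hidden overlap}
\[
\Delta = \prod_{k=1}^{K-1} \big( 1 + |\ip{u_k,u_k'}| \big) - 1~.
\]

\begin{theorem}[Model merging]
\label{thm:merging}
Let both initializations be balanced, and let $\max_i |\ip{x_i',x}| \leq \ve$. Then for all $t \geq 0$,
\[
|f_{\theta(t)+\theta'(t)}(x) - f_{\theta(t)}(x)| \leq |f_{\theta'(0)}(x)| \, A_1' \, e^{-\lambda t} + A_2' \, \ve + A_3 \|x\| \, \Delta~,
\]
where $A_1',A_2'$ are the constants of \Cref{thm:single} for the second network and $A_3 = 2(R \vee R')^K$.
\end{theorem}

When $u_k \perp u_k'$ for all $k<K$, we have $\Delta=0$ and the bound has the two-term shape of \eqref{eq:claim}. For $m \geq 2$ this can always be arranged by rotating the hidden layers of one network, which does not change its predictions. The overlap is also small for wide networks with random directions. If the $u_k'$ are uniform on the sphere, independent of each other and of $\theta(0)$, then $\mathbb{E}\ip{u_k,u_k'}^2 = 1/m$, so $\mathbb{E}\Delta \leq (1+m^{-1/2})^{K-1}-1$.

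\paragraph{A matching lower bound.}
Take $d=m=2$ and $n=1$. The first task is the example $(e_1,+1)$ and the second is $(e_2,+1)$, where $e_1,e_2$ is the standard basis. Fix unit vectors $u,u'$ with $\ip{u,u'} = \delta \in [0,1]$, and initialize both networks in the form \eqref{eq:form} with
\[
s(0)=s'(0)=1~, \qquad v(0)=v'(0)=\frac{e_1+e_2}{\sqrt2}~, \qquad u_k=u~, \quad u_k'=u' \quad (k \in [K-1])~.
\]
Both initializations are balanced, and $\Delta = (1+\delta)^{K-1}-1$.

\begin{proposition}
\label{prop:lower}
In this example let $K \geq 2$, $0 < \lambda \leq 1/(10K)$, and $x = (\sqrt{1-\ve^2},\,\ve)$ with $0 \leq \ve \leq 1/2$. Then for all $t \geq 0$,
\[
f_{\theta'(t)}(x) \geq \frac{e^{-\lambda t}+\ve}{4}~, \qquad f_{\theta(t)+\theta'(t)}(x) - f_{\theta(t)}(x) \geq \frac{e^{-\lambda t}+\ve+\Delta}{4}~.
\]
\end{proposition}

Set $\ve=0$, so that $x$ is the training input of the first task. For large $t$ the two inequalities contradict Theorems~2 and~1 of \citet{kay}, respectively, whatever the constants. With $\delta=0$ only the rate fails. With $\delta>0$, which includes a shared initialization ($\delta=1$), the gap does not even tend to zero.

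The two failures can be traced to two steps of the original argument. In the proof of their Lemma~5, the weight decay term $\ip{\nabla L^1(w),w}$ is written as $\ip{\nabla L^1(w),\dot w}$ and then integrated as a total derivative; here $L^1$ is the loss as a function of the end-to-end vector $w$. Separately, the passage from their Theorem~2 to their Theorem~1 leaves out the mixed products.

\section{Conclusions}

Merging balanced deep linear networks can be analyzed in nearly the same way as merging linear predictors. Weight decay shrinks the part of the first layer orthogonal to the data at rate $e^{-\lambda t}$, and the other layers only rescale the result. The mechanism proposed by \citet{kay} therefore survives the correction. However, depth does not speed it up unless the network collapses, and in general the two networks need nearly orthogonal hidden directions as well as nearly orthogonal inputs.

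\appendix

\section{Additional related work}
\label{sec:related}

The ingredients of our proof have appeared before, and we reprove what we need. Our contribution is to combine them into a short proof of the merging bound, together with the corrected statement and the lower bound.

\paragraph{Deep linear dynamics.}
Reducing GF to a few variables by fixing hidden singular directions goes back to \citet{saxe}. The alignment of adjacent balanced layers underlies the theorem of \citet{arora}, and \citet{eftekhari} exploits rank-one structure in networks with a one-neuron layer. The identity for the layer norms in our proof is the one behind the balancing law of \citet{du}. Its stationary form is Lemma~2 of \citet{kay}.

\paragraph{Weight decay in the first layer.}
That weight decay removes directions unseen in the data is classical for linear models \citep{krogh}. Versions for the first layer of a network appear in \citet{mousavi} and \citet{beneventano}, and \citet[Theorem~14]{kim} records the exact rate $e^{-\lambda t}$ for these weights at any depth. The estimate closest to ours is Lemma~4 of \citet{kay}, for shallow ReLU networks with a fixed output layer. Our proof of \Cref{thm:single} is a continuous-time version of that argument, applied to the first layer of a deep network. Their shallow result, and their results on stationary points, are not affected by \Cref{prop:lower}.

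\paragraph{Orthogonality of hidden layers.}
\citet{ito25} identify \emph{reciprocal orthogonality} between two networks as a reason why wide models can be merged, and \citet{ito26} build a merging method on it. The condition $\Delta=0$ is the counterpart of this notion in our setting.

\section{Proofs from Section~\ref{sec:rank-one}}
\label{proof:rank-one}

\begin{proof}[Proof of \Cref{lem:rank-one}]
\emph{The form holds at $t=0$.} Taking traces in \eqref{eq:balanced} shows that all layers have the same Frobenius norm $s>0$. Suppose that $W_k W_k\tp = s^2 u_k u_k\tp$ for a unit vector $u_k$, as is the case for $k=K$. Then the columns of $W_k$ are multiples of $u_k$, so $W_k = s\,u_k u_{k-1}\tp$ for a unit vector $u_{k-1}$. If $k \geq 2$, \eqref{eq:balanced} gives $W_{k-1}W_{k-1}\tp = s^2 u_{k-1}u_{k-1}\tp$ and we can repeat the step. This yields \eqref{eq:form} with $v = s\,u_0$, so $\|v(0)\| = s(0)$.

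\emph{The form is preserved.} With $u_1,\ldots,u_{K-1}$ fixed and $(s,v) \in \R \times \R^d$ arbitrary, the parameters \eqref{eq:form} form a linear subspace. On it $f_\theta(x) = s^{K-1}\ip{v,x}$, and the right-hand side of \eqref{eq:gf} equals
\[
u_1 \big( -\lambda v + s^{K-1} g \big)\tp \quad (k=1)~, \qquad \big( -\lambda s + s^{K-2}\ip{v,g} \big) \, u_k u_{k-1}\tp \quad (k \geq 2)~.
\]
This is again of the form \eqref{eq:form}. By uniqueness GF stays in the subspace, and
\begin{equation}
\label{eq:reduced}
\dot v = -\lambda v + s^{K-1} g~, \qquad \dot s = -\lambda s + s^{K-2}\ip{v,g}~.
\end{equation}

\emph{The layers are bounded.} By \eqref{eq:reduced}, both $\rho = s^2$ and $\rho = \|v\|^2$ solve $\dot\rho = -2\lambda\rho + 2f_\theta(g)$ with the same initial value. Hence they are equal. Since $f_\theta(g) \leq 1$ by \eqref{eq:g},
\[
s(t)^2 \leq e^{-2\lambda t} s(0)^2 + (1-e^{-2\lambda t})/\lambda \leq R^2~.
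\]
Finally, $s(t)=0$ would put $\theta(t)$ at the equilibrium $0$, which uniqueness excludes. So $s$ stays positive.
\end{proof}

\section{Proofs from Section~\ref{sec:merging}}
\label{proof:merging}

\subsection{Proof of Theorem~\ref{thm:single}}

By \Cref{lem:rank-one} and \eqref{eq:g},
\[
\left| \frac{\diff}{\diff t} \, e^{\lambda t}\ip{v,x} \right| = e^{\lambda t} s^{K-1} |\ip{g,x}| \leq e^{\lambda t} R^{K-1} \ve~.
\]
Integrating over $[0,t]$ and dividing by $e^{\lambda t}$ gives
\[
\big| \ip{v(t),x} - e^{-\lambda t}\ip{v(0),x} \big| \leq R^{K-1} \, \ve \, \frac{1-e^{-\lambda t}}{\lambda}~.
\]
Multiply by $s(t)^{K-1} \leq R^{K-1}$ and use $f_\theta(x) = s^{K-1}\ip{v,x}$ at times $t$ and $0$ to obtain \eqref{eq:exact}. The second claim follows from $s(t) \leq R$. \qed

\subsection{Proof of Theorem~\ref{thm:merging}}

Expand $f_{\theta+\theta'}(x) = (W_K+W_K') \cdots (W_1+W_1')\,x$. Each term is specified by the network that supplies layer $1$ and by the set $S \subseteq [K-1]$ of indices $k$ for which layers $k$ and $k+1$ come from different networks. By \eqref{eq:form}, the term is the product of $\prod_{k \in S}\ip{u_k,u_k'}$, of $K-1$ factors from $\{s,s'\}$, and of either $\ip{v,x}$ or $\ip{v',x}$. The two terms with $S=\emptyset$ are $f_\theta(x)$ and $f_{\theta'}(x)$. Therefore
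\[
|f_{\theta+\theta'}(x) - f_\theta(x) - f_{\theta'}(x)| \leq 2 (R \vee R')^K \|x\| \sum_{S \neq \emptyset} \prod_{k \in S} |\ip{u_k,u_k'}| = A_3 \|x\| \, \Delta~.
\]
It remains to bound $|f_{\theta'(t)}(x)|$ by \Cref{thm:single}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Write $v=(a,b)$. The system \eqref{eq:reduced} does not involve the hidden directions, and swapping the two input coordinates exchanges the tasks while fixing $v(0)$. Hence $s'=s$ and $v'=(b,a)$. For the first task $g$ is a multiple of $e_1$, so $b(t) = e^{-\lambda t}/\sqrt2$.

The networks do not collapse, because the objective does not increase:
\[
\ell(s^{K-1}a) \leq L_\lambda(\theta(0)) = \ell(1/\sqrt2) + \lambda K/2 < 0.41 + 0.05 < \ell(1/2)~.
\]
Thus $s^{K-1}a \geq 1/2$. Since $a \leq \|v\| = s$, we get $s^K \geq 1/2$ and hence $s^{K-1} \geq 1/2$. With $\alpha = \sqrt{1-\ve^2} \geq 1/\sqrt2$, this gives
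\[
f_{\theta'}(x) = s^{K-1}(b\alpha + a\ve) \geq \frac{e^{-\lambda t}+\ve}{4}~, \qquad f_\theta(x) = s^{K-1}(a\alpha + b\ve) \geq \frac14~.
\]
Finally, since $s=s'$ and $\ip{u_k,u_k'}=\delta$ for all $k<K$, the expansion in the proof of \Cref{thm:merging} sums exactly to $f_{\theta+\theta'} = (1+\delta)^{K-1}(f_\theta + f_{\theta'})$. Therefore
\[
f_{\theta+\theta'}(x) - f_\theta(x) = (1+\Delta) f_{\theta'}(x) + \Delta f_\theta(x) \geq \frac{e^{-\lambda t}+\ve+\Delta}{4}~,
\]
as claimed. \qed

\end{document}
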